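# Parisi Phase and Cube-Root Asymptotics of the Minimum-Error Neuron in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a neuron that learns a noisy rule by minimizing the number of training errors, which is Manski's maximum score estimator. The dimension $N$ and the number $\alpha$ of examples per coupling both diverge, at arbitrary relative speed. One input is continuous and the others are independent with bounded moments. The noise may depend on all inputs, subject to a power law at the teacher's boundary and an identifiability condition. We obtain the leading terms of the estimation error and the excess generalization error with explicit constants; for smooth noise they are of order $\alpha^{-1/3}$ and $\alpha^{-2/3}$. For Lipschitz observables the error vector behaves like an isotropic Gaussian, which gives confidence intervals with the correct average coverage. For Gibbs learning we locate a transition to full replica symmetry breaking and determine the overlap distribution. Below the transition the leading excess error does not depend on temperature.

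---

Statistical mechanics has produced exact learning curves for many realizable rules and convex cost functions. Much less is known about the most direct training prescription, to make as few errors as possible, when the examples are noisy. The student is then frustrated, like a neuron loaded beyond capacity [1]. For storage, Györgyi and Reimann [2] found that at high load and high temperature the neuron becomes a spherical spin glass with a Parisi phase, and they listed unlearnable tasks among the next problems. In this Letter we prove that a limit of this kind governs the learning of a noisy rule, down to zero temperature. Solving it gives the asymptotic learning curve and a limit law for the maximum score estimator [3] in growing dimension.

An example consists of an input $(S_0,S)\in\mathbb R\times\mathbb R^N$ and a label $\xi=\pm1$. A student is a unit vector $J\in\mathbb R^{N+1}$. Its generalization error $\varepsilon(J)$ is the probability that its response differs from $\xi$. Given $M=\alpha N$ independent examples, the Hamiltonian is

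$$H(J)=\sum_{\mu=1}^M\mathbf 1\Big\{\xi^\mu\ne\operatorname{sign}\sum_{j=0}^NJ_jS_j^\mu\Big\},\tag{1}$$

with $\operatorname{sign}0=1$. The Gibbs measure has density proportional to $e^{-\beta H}$ on the sphere. We write $\theta_J=(J_1,\dots,J_N)/J_0$ when $J_0>0$. The teacher is $J_*\propto(1,\theta)$, with field $h=S_0+\theta\cdot S$ and error $\varepsilon_0=\varepsilon(J_*)$. If $J_0\le0$ we set $|\theta_J-\theta|=\infty$.

Fix $\delta>0$, a constant $C_0$, and a bounded increasing function $\zeta$ with $\zeta(0+)=0$. The law of an example may depend on $N$, subject to four hypotheses.

* **(H1)** $S_1,\dots,S_N$ are independent, with mean $0$, variance $1$ and $\mathbb E|S_j|^{3+2\delta}\le C_0$. Also $|\theta|\le C_0$.
* **(H2)** Given $S$, the field has a density $p(h|S)\le C_0$ with $|p(h|S)-p(0|S)|\le\zeta(|h|)$. Moreover $\rho:=\mathbb E\,p(0|S)\ge1/C_0$.
* **(H3)** For some function $0\le\lambda(S)\le C_0$,
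$$\big|\,\mathbb E[\xi|h,S]\,p(h|S)-\lambda(S)|h|^\delta\operatorname{sign}h\,\big|\le\zeta(|h|)\,|h|^\delta .$$
* **(H4)** $\varepsilon(J)-\varepsilon_0\ge C_0^{-1}\min(1,|\theta_J-\theta|)^{1+\delta}$ for all $J$.

Smooth noise has $\delta=1$. For instance, assume (H1), let $S_0$ and $g$ be standard normal and independent of each other and of $S$, and put $\xi=\operatorname{sign}(h+\nu(S)g)$. The amplitude $\nu$ may be any function bounded away from $0$ and $\infty$. Then (H2) and (H3) are immediate. By the Paley–Zygmund inequality, student and teacher disagree with probability $P\ge c\min(1,|\theta_J-\theta|)$. Since $h$ has a bounded density, the excess error is at least $cP^2$, which is (H4).

The learning curve of (1) was first studied with the replica symmetric ansatz [4], which predicts an excess error of order $\alpha^{-1/2}$ for smooth noise at zero temperature. A one-dimensional model and a calculation with one step of symmetry breaking pointed instead to the exponent $(1+\delta)/(1+2\delta)$, up to logarithms [5]. At fixed $N$, Kim and Pollard [6] proved the cube-root law for $\delta=1$. Their limit is the maximizer of a Gaussian process with parabolic drift, and the ordinary bootstrap fails to reproduce it [7]. For growing $N$, rates and minimax bounds are known [8], but to our knowledge neither a constant nor a limit law. Variational formulas for perceptron free energies at fixed load have recently been proved [9]; we do not use them.

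All limits below are taken as $N\to\infty$ and $\alpha\to\infty$, with no relation between the two. Let $g$ be a standard normal variable and $\mathbf g$ a standard normal vector in $\mathbb R^N$. Put $\Lambda=\mathbb E\lambda(S)$, which the hypotheses keep away from zero, and $m_\delta=\mathbb E|g|^{1+\delta}$. Define

$$\sigma=\left[\frac{3\sqrt3\,\rho}{4\sqrt\pi\,m_\delta^2\Lambda^2\,\alpha}\right]^{1/(1+2\delta)},\qquad\Delta=\frac{m_\delta\Lambda\,\sigma^{1+\delta}}{1+\delta},\qquad u_J=\frac{\theta_J-\theta}{\sigma}.\tag{2}$$

**Theorem 1.** *Assume (H1)–(H4) and let $0\le\eta_N\to0$. In probability, uniformly over all $J$ with $H(J)\le\min H+\eta_NM\Delta$,*

$$\frac{|\theta_J-\theta|}{\sigma}\to1,\qquad\frac{\varepsilon(J)-\varepsilon_0}{\Delta}\to1,\qquad\frac{H(J_*)-H(J)}{M\Delta}\to1+2\delta.\tag{3}$$

*In the same sense, for every deterministic sequence of $1$-Lipschitz functions $\Psi_N:\mathbb R^N\to\mathbb R$,*

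$$\Psi_N(u_J)-\mathbb E\,\Psi_N(\mathbf g/\sqrt N)\to0.\tag{4}$$

For isotropic Gaussian inputs we may rotate the teacher to $\theta=0$. With $\xi=\operatorname{sign}(h+\nu g)$ and constant $\nu$, the theorem reads

$$\angle(J,J_*)\sim\sqrt{\tfrac32}\Big(\frac{\pi\nu^2}{2\alpha}\Big)^{1/3},\qquad\varepsilon(J)-\varepsilon_0\sim\frac34\Big(\frac{\nu}{4\pi}\Big)^{1/3}\alpha^{-2/3}.\tag{5}$$

At positive temperature the control parameter of [2] was $\alpha\beta^2$. Here only a fraction of order $\sigma$ of the examples lies near the boundary, and the parameter becomes

$$\gamma_N=\sqrt{2/\pi}\;\rho\,\sigma\,\alpha\beta^2 .\tag{6}$$

For $0<\gamma<\gamma_c=4\sqrt6$, let $r>1$ and $\bar q\in(0,\frac23)$ be the unique solution of

$$\gamma r=\frac{2\sqrt2\,\bar q}{(1-\bar q)^{3/2}},\qquad r^{2+4\delta}=\frac4{27\bar q^2(1-\bar q)},\tag{7}$$

and let $x(q)=\mathbf 1\{q\ge\bar q\}$. For $\gamma\ge\gamma_c$, let $r=1$, $q_1=1-32/\gamma^2$, and

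$$x(q)=\begin{cases}0,&q<\frac23,\\[2pt]\frac34\Big(\dfrac{1-q_1}{1-q}\Big)^{1/4},&\frac23\le q<q_1,\\[6pt]1,&q\ge q_1.\end{cases}\tag{8}$$

**Theorem 2.** *Assume (H1)–(H4) and $\gamma_N\to\gamma\in(0,\infty)$. Let $J,J'$ be independent Gibbs samples for the same examples. Then, in probability and for $\Psi_N$ as above,*

$$\frac{\varepsilon(J)-\varepsilon_0}{\Delta}\to r^{1+\delta},\qquad\Psi_N(u_J)-\mathbb E\,\Psi_N(r\mathbf g/\sqrt N)\to0 .$$

*The law of the overlap $u_J\cdot u_{J'}/(|u_J||u_{J'}|)$, averaged over the examples, converges to the law with distribution function $x$.*

Thus cooling improves generalization only in the replica symmetric phase. Throughout the Parisi phase the leading error is already that of the ground state.

Theorem 1 also permits inference without estimating $\rho$ or $\Lambda$. Let $\hat\theta=\theta_J$ for a minimizer $J$ of $H$, and let $\hat\theta',\hat\theta''$ be computed in the same way from the two halves of the sample. Set $\hat\sigma=2^{-1/2-1/(1+2\delta)}|\hat\theta'-\hat\theta''|$.

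**Corollary.** *Under (H1)–(H4), for every $z>0$, the fraction of indices $j$ with $|\hat\theta_j-\theta_j|\le z\hat\sigma/\sqrt N$ tends in probability to $\mathbb P(|g|\le z)$. Suppose also that the model and the choice of minimizer are symmetric under permutations of a set $I$ of at least $cN$ indices. Then $\sqrt N(\hat\theta_j-\theta_j)/\hat\sigma$ is asymptotically standard normal for each $j\in I$.*

*Proof.* Since (4) holds for every sequence, its failure probability tends to zero uniformly in $\Psi_N$. Condition on one half of the sample and take $\Psi_N$ to be the distance to its rescaled error vector. This gives $\hat\sigma/\sigma\to1$. Next take $\Psi_N(u)=N^{-1}\sum_j\varphi(\sqrt Nu_j)$ with $\varphi$ bounded and $1$-Lipschitz. This gives the first claim. For the second, sum over $I$ only and take expectations. ∎

We turn to the proofs of the theorems. The letters $c,C$ denote positive constants independent of $N$ and $\alpha$, and "w.h.p." means with probability tending to one. The standard inequalities quoted by name are in [10]. Put

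$$U=\big(\sqrt{2/\pi}\,\rho\,\sigma NM\big)^{1/2},\qquad E_*=(27/2)^{1/4},\qquad A(t)=\frac{E_*\,t^{1+\delta}}{2+2\delta}.$$

The choice (2) means that $M\Delta=UA(1)$, and (6) means that $\gamma_N=(\beta U/N)^2$. In the variable $u=u_J$, the rescaled energy is

$$\mathcal E(u)=\frac{H(J)-H(J_*)}U=\frac1U\sum_\mu\ell_\mu(u),\qquad\ell(u)=\frac\xi2\big[\operatorname{sign}h-\operatorname{sign}(h+\sigma u\cdot S)\big].$$

Rosenthal's inequality gives $\mathbb E|u\cdot S|^{3+2\delta}\le C|u|^{3+2\delta}$. Integrating over $h$ with (H2) and (H3), we obtain, uniformly on bounded sets,

$$\begin{aligned}\mathbb E(\ell(u)-\ell(u'))^2&=\sigma\,\mathbb E\big[p(0|S)\,|(u-u')\cdot S|\big]+o(\sigma),\\ \mathbb E\ell(u)&=\frac{\sigma^{1+\delta}}{1+\delta}\,\mathbb E\big[\lambda(S)\,|u\cdot S|^{1+\delta}\big]+o(\sigma^{1+\delta}).\end{aligned}\tag{9}$$

The left side of the first line is at most $C_0\sigma|u-u'|$ for all $u,u'$. The second expansion, taken at fixed $N$ as $\sigma\to0$, combines with (H4) to give

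$$\mathbb E\big[\lambda(S)|u\cdot S|^{1+\delta}\big]\ge c|u|^{1+\delta}.\tag{10}$$

Hence $\Lambda\ge c$ by Cauchy–Schwarz, and $U\asymp M\sigma^{1+\delta}\asymp N\alpha^{\delta/(1+2\delta)}$.

Formula (9) suggests comparing $\mathcal E$ with

$$\mathcal E_0(y)=A(|y|)-B(y)/\sqrt N .$$

Here $B$ is Lévy's Brownian motion on $\mathbb R^N$, the centered Gaussian field with $B(0)=0$ and $\mathbb E(B(y)-B(y'))^2=|y-y'|$. Models of this type were solved by the replica method in [11] and related rigorously to spherical spin glasses in [12]. We first derive the facts about $\mathcal E_0$ that we need, and then justify the comparison.

For centered Gaussian fields $G$ of variance $O(N)$ and any finite measure $\pi$, we use two standard facts. First, $\ln\int e^Gd\pi$ deviates from its mean by $\eta N$ with probability at most $2e^{-c\eta^2N}$. Second, by interpolation, this mean changes by at most $\eta N$ if the variances of all increments change by at most $\eta N$. Also, by Dudley's bound and concentration, for fixed $s\le K$ we have w.h.p.

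$$\sup\{|B(y)-B(y')|:\ |y|,|y'|\le K,\ |y-y'|\le s\}\le C\sqrt{Ns\ln(2K/s)}.\tag{11}$$

Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^N$. Let $G$ have covariance $NW(v\cdot v')$, where $W$ is a polynomial with nonnegative coefficients. The Crisanti–Sommers formula, proved by Talagrand and Chen [13], states that

$$\frac1N\mathbb E\ln\int e^Gd\omega\to\mathcal P[W]:=\inf_x\frac12\int_0^1\Big[x(q)W'(q)+\frac1{D(q)}-\frac1{1-q}\Big]dq.\tag{12}$$

The infimum is over distribution functions on $[0,1]$ that equal $1$ near $q=1$, and $D(q)=\int_q^1x$.

Formula (12) extends to power series with nonnegative summable coefficients. Indeed, dropping a tail changes each side by at most half the sum of its coefficients, on the left by Jensen's inequality. It also holds if $\omega$ is restricted to deterministic sets of measure tending to one, because by rotation invariance the expected Gibbs mass of a set equals its measure.

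On the unit sphere $B$ has covariance $L(q)=1-\sqrt{(1-q)/2}$, which is such a series. Let $\phi(b)=\mathcal P[b^2L]$. The curved part of the minimizer has the form found in [2,14].

**Lemma 1.** *For $b^2<4\sqrt6$ the minimizer $x_b$ in $\mathcal P[b^2L]$ is the step at the solution $\bar q$ of $b^2=2\sqrt2\,\bar q(1-\bar q)^{-3/2}$. Otherwise it is (8) with $\gamma=b^2$. Moreover*

$$\phi'(b)+\frac2b=\begin{cases}E_*\Big[\dfrac4{27\bar q^2(1-\bar q)}\Big]^{1/4},&b^2<4\sqrt6,\\[6pt]E_*,&b^2\ge4\sqrt6.\end{cases}\tag{13}$$

*If $V_1,V_2$ are power series with absolutely summable coefficients, then $\mathcal P[b^2L+tV_1+t^2V_2]$ has derivative $\frac12\int x_bV_1'$ at $t=0$.*

*Proof.* We have $L'=[8(1-q)]^{-1/2}$ and $qL''/L'=q/(2-2q)$. Hence $L'(q)/q$ decreases on $(0,\frac23]$. Let $q_0\le q_1$ be the endpoints of the support of $dx_b$, and put

$$F(q)=\int_0^qD_b^{-2}-b^2L'(q).$$

In both cases $D_b(q_0)^{-2}=b^2L'(q_0)/q_0$. Thus $F\le0$ on $[0,q_0]$ and $F(q_0)=0$. On $(q_0,q_1)$ we have $D_b=(b^2L'')^{-1/2}$, so $F=0$ there. The function $b^2(1-q)^2L''(q)$ decreases and is at most $1$ at $q_1$, so $F\ge0$ beyond $q_1$.

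Therefore $(x-x_b)F\le0$ for every $x$. Since $D,D_b\le1$, expanding $1/D$ about $D_b$ shows that the functional at $x$ exceeds its value at $x_b$ by at least

$$-\frac12\int(x-x_b)F+\frac12\int(D-D_b)^2\ \ge\ \frac12\int(D-D_b)^2 .$$

So $x_b$ is the minimizer. The same bound shows that approximate minimizers of the perturbed functional converge weak-* to $x_b$ in $L^\infty$ as $t\to0$, which gives the derivative.

In particular $\phi'(b)=b\int x_bL'$. This equals $b\sqrt{(1-\bar q)/2}$ in the first case and $E_*-2/b$ in the second, which is (13). ∎

Normalize Lebesgue measure on $\mathbb R^N$ so that the unit ball has volume one. To treat all temperatures together, write

$$f_b(\mathcal E,\Omega)=-\frac1{bN}\ln\int_\Omega e^{-bN\mathcal E(u)}du,\qquad f_\infty(\mathcal E,\Omega)=\inf_\Omega\mathcal E .$$

Let $r$ be the radius in Theorem 2 for $\gamma=b^2$, with $r=1$ for $b=\infty$. Put $\bar\Psi_N=\int\Psi_N(rv)\,d\omega(v)$. It differs from $\mathbb E\Psi_N(r\mathbf g/\sqrt N)$ by $o(1)$.

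**Lemma 2.** *For each $b\in(0,\infty]$ there is a number $f_*$, equal to $A(1)-E_*$ if $b=\infty$, such that the following hold for every $K>r$.*

*(a) Let $\Omega$ consist of the points $|y|\le K$ whose direction lies in a deterministic set of $\omega$-measure tending to one. Then $f_b(\mathcal E_0,\Omega)\to f_*$ in probability.*

*(b) For each $\eta>0$ there is $\eta'>0$ such that, w.h.p.,*
$$f_b\big(\mathcal E_0,\{|y|\le K:\ |\Psi_N(y)-\bar\Psi_N|\ge\eta\}\big)\ge f_*+\eta'.$$

*Proof.* Let $b<\infty$. On the shell $t-s<|y|\le t$, compare $B(y)$ with $B(ty/|y|)$. By (12) and scaling, the logarithm of the integral over this shell is $N[\Phi(t)+O(s)+o(1)]$, where

$$\Phi(t)=\ln t+\phi(b\sqrt t)-bA(t),\qquad\frac{d\Phi}{d\sqrt t}=b\Big[\phi'(b\sqrt t)+\frac2{b\sqrt t}-E_*t^{\delta+1/2}\Big].$$

The right side of (13) is nonincreasing in $b$. So the bracket decreases strictly in $t$ and has exactly one zero. By (13) this zero is $r$, which also shows that (7) has a unique solution.

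Hence the free energy of the ball tends to $f_*=-\Phi(r)/b$, and radii away from $r$ have exponentially small Gibbs mass w.h.p. The expected Gibbs mass of a set of directions is its $\omega$-measure. This proves (a). With concentration on the sphere and Markov's inequality it also proves (b).

Let $b=\infty$. A cap of radius $s$ has measure at least $(cs)^N$. By (11), $N^{-1/2}\max_{|v|=1}B(v)$ is therefore within

$$C\sqrt{s\ln(2/s)}+b'^{-1}\ln(C/s)+o(1)$$

of $\phi(b')/b'$, for every finite $b'$. Letting $b'\to\infty$ and then $s\to0$ shows that it tends to $E_*$. By scaling and (11), $\min_{|y|=t}\mathcal E_0\to A(t)-E_*\sqrt t$ uniformly for $t\le K$. This function has its unique minimum at $t=1$. The minimizing direction can be taken uniform, so (a) follows.

For (b), it now suffices by (11) to prove the following. For each $s>0$ there is $\kappa>0$ such that, w.h.p., $|\Psi_N-\bar\Psi_N|<2s$ on

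$$\mathcal N=\{|v|=1:\ B(v)\ge(E_*-\kappa)\sqrt N\}.$$

Add to $B$ an independent field $t\,\mathbf g\cdot v$. For large $b'$, inserting $x_{b'}$ in (12) gives

$$\mathcal P[b'^2(L+t^2q)]\le\phi(b')+\tfrac12b'^2t^2D_{b'}(0)=\phi(b')+b't^2/E_* .$$

By the preceding argument, the maximum of the perturbed field is at most $(E_*+t^2)\sqrt N$ w.h.p. Take $t=\sqrt\kappa$ and restrict this maximum to $\mathcal N$. Using concentration in $\mathbf g$, we find that w.h.p.

$$\mathbb E_{\mathbf g}\sup_{v\in\mathcal N}\mathbf g\cdot v\le3\sqrt{\kappa N}.$$

By Sudakov's inequality, $\mathcal N$ is then covered by $\exp(C\kappa N/s^2)$ caps of radius $s$. Apply an independent uniform rotation, which preserves the law of $B$. Each rotated center satisfies $|\Psi_N-\bar\Psi_N|<s$ except with probability $2e^{-cs^2N}$. A union bound finishes the proof when $\kappa$ is a small multiple of $s^4$. ∎

We return to the neuron and first confine it to a bounded set of $u$. Let $X(u)=\sum_\mu(\ell_\mu(u)-\mathbb E\ell(u))$.

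**Lemma 3.** *For $1/(\alpha\sigma)\le s\le t\le2/\sigma$,*

$$\mathbb E\sup\{|X(u)-X(u')|:\ |u|,|u'|\le t,\ |u-u'|\le s\}\le CU\sqrt{s\ln(2t/s)}+CN\ln^2\alpha,\tag{14}$$

*and the last term is $o(U)$. For $K\ge2$, with probability at least $1-CK^{-1/2}-o(1)$,*

$$H(J)-H(J_*)\ge cU\min(|u_J|,1/\sigma)^{1+\delta}\quad\text{whenever }|u_J|>K.\tag{15}$$

*The constants do not depend on $K$.*

*Proof.* Chain along nets of mesh $s_k=2^{-k}s$ and size at most $(3t/s_k)^N$. Stop when $s_k\le1/(\alpha\sigma)$, which takes $O(\ln\alpha)$ steps. A link at level $k$ is a sum of bounded independent centered variables with total variance at most $CM\sigma s_k$. By Bernstein's inequality, the largest link has expectation at most

$$C\sqrt{M\sigma s_k\,N\ln(3t/s_k)}+CN\ln(3t/s_k).$$

These terms sum to the right side of (14).

The remainder is at most $C_0N$ plus the largest number of examples in a disagreement set of two students that has probability at most $C_0/\alpha$. Such sets are symmetric differences of half-spaces, and they cut at most $(C\alpha)^{2N+2}$ subsets from $2M$ points. By the relative Vapnik–Chervonenkis inequality, that largest number exceeds $k\ge2C_0N$ with probability at most $4(C\alpha)^{2N+2}e^{-k/16}$. Its mean is thus $O(N\ln\alpha)$, which proves (14).

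On a dyadic shell $t/2<|u|\le t\le2/\sigma$, (H4) gives $M\mathbb E\ell\ge cUt^{1+\delta}$, while (14) gives $\mathbb E\sup|X|\le CU\sqrt t$. Apply Markov's inequality and sum over the shells. For the remaining $J$, the mean of $H(J)-H(J_*)$ is at least $cM$. Its largest fluctuation has expectation $O(\sqrt{NM})=o(M)$ by the Vapnik–Chervonenkis bound. ∎

The averages in (9) are not isotropic. The weights $p(0|S)$ and $\lambda(S)$ single out some directions, and $u\cdot S$ need not be close to Gaussian when $u$ has large coordinates. We now isolate all such effects in a family of subexponential size. The greedy step is an instance of weak regularity [15]. Define

$$R(a,t)=\frac{A(1)}{m_\delta\Lambda}\,\mathbb E\Big[\lambda(S)\big(|a\cdot S+tg|^{1+\delta}-|tg|^{1+\delta}\big)\Big],$$

with $g$ independent of $S$.

**Lemma 4.** *For fixed $K\ge1$, the ball $|u|\le K$ has a deterministic partition into $e^{o(N)}$ Borel sets $\Omega_a$, labeled by points $|a|\le K$. Uniformly in $a$ and in $u,u'\in\Omega_a$,*

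$$\begin{aligned}M\operatorname{Var}(\ell(u)-\ell(u'))&=\frac{U^2}N\big(|u-u'|+o(1)\big),\\ \frac MU\,\mathbb E\ell(u)&=A(|u-a|)+R(a,|u-a|)+o(1).\end{aligned}\tag{16}$$

*The piece $\Omega_0$ contains all points of the ball with direction in a set of $\omega$-measure tending to one. For $t\le2K$ we have $0\le R(a,t)\le C|a|$, and $R(a,t)\ge c(\eta)>0$ if $|a|\ge\eta$.*

*Proof.* Let $\Xi(w)=\mathbb Ee^{iw\cdot S}$. For bounded $w$ and $y$, uniformly in $N$,

$$\Xi(w+y)-\Xi(w)\,e^{-w\cdot y-|y|^2/2}\to0\quad\text{as }\|y\|_\infty\to0.\tag{17}$$

To see this, put $\tau=\|y\|_\infty^{1/3}$. There are $O(\tau^{-2})$ indices with $|w_j|>\tau$, and setting $y_j=0$ on them changes both terms by $O(\tau)$. On the other indices use $\ln\mathbb Ee^{itS_j}=-t^2/2+O(|t|^3)$.

Let $k(S)$ be either $p(0|S)$ or $\lambda(S)$, and fix an integer $n$. As long as $k$ has an inner product of modulus greater than $1/n$ with some $e^{iw\cdot S}$, $|w|\le2n$, subtract its projection on that function. Each step lowers the squared $L^2$ norm by at least $n^{-2}$. After at most $C_0^2n^2$ steps,

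$$k=\sum_lz_le^{iw_l\cdot S}+k',\qquad|z_l|\le C_0,\qquad\sup_{|w|\le2n}|\mathbb Ek'e^{iw\cdot S}|\le1/n .$$

Let $Q$ be the orthogonal projection on the span of the $w_l$ obtained for both choices of $k$. Let $n$ grow slowly enough with $N$, so that in particular $\operatorname{rank}Q\le\ln N$. Applying (17) with $w=w_l+a$ gives

$$\mathbb E\big[k\,e^{i(a+y)\cdot S}\big]-e^{-|y|^2/2}\,\mathbb E\big[k\,e^{ia\cdot S}\big]\to0,\tag{18}$$

uniformly for $|a|,|y|=O(1)$ and $\|y\|_\infty+|Qy|+|a\cdot y|=O(1/\ln N)$.

Under the weight $k$, the variables $(a+y)\cdot S$ and $a\cdot S+|y|g$ therefore have asymptotically equal laws. Their moments of order $3+2\delta$ are bounded, so their absolute moments of orders $1$ and $1+\delta$ also agree up to $o(1)$.

Call $y$ *flat* if $\|y\|_\infty+|Qy|\le3K/\ln N$. Assign the label $0$ to all $u$ whose direction $v$ satisfies $\|v\|_\infty+|Qv|\le1/\ln N$. These directions have measure tending to one.

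For any other $u$, start with the range of $Q$. While the component of $u$ orthogonal to the current subspace has a coordinate exceeding $1/\ln N$ in modulus, adjoin that coordinate axis. This happens at most $K^2\ln^2N$ times. Round the projection of $u$ on the final subspace to a point $a$ of a fixed $1/\ln N$-net of its ball of radius $K$. There are $\exp O(\ln^3N)$ possible labels. The vector $y=u-a$ is flat, and $|a\cdot y|\le K/\ln N$.

Now insert the moment comparison in (9). The pair $(0,u-u')$ gives the first line of (16), and the pair $(a,y)$ gives the second.

Finally, $\psi_t(s)=\mathbb E|s+tg|^{1+\delta}$ is even and strictly convex in $s$, and it is asymptotic to $|s|^{1+\delta}$ at infinity. Hence $R\ge0$, and for each $\tau>0$,

$$\psi_t(s)-\psi_t(0)\ge c(\tau)\big(|s|^{1+\delta}-\tau^{1+\delta}\big)\qquad(t\le2K).$$

For small $\tau$, (10) gives the lower bound on $R$. The upper bound follows from the mean value theorem and the moment bound. ∎

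On each piece we replace the examples by Gaussian ones. This is Lindeberg's method, as used for spin glasses and for suprema of empirical processes [16].

**Lemma 5.** *Let $Y_1,\dots,Y_M$ be independent copies of a centered random function $Y$ with $|Y|\le\epsilon_N\to0$ and $\mathbb EY(u)^2\le C/\alpha$. Let $G$ be a centered Gaussian field of variance $O(N)$ whose increments have the same variances as those of $\sum Y_\mu$, up to a uniform $o(N)$. Then, uniformly in deterministic finite measures $\pi\ne0$,*

$$\mathbb E\ln\int e^{\sum Y_\mu}d\pi=\mathbb E\ln\int e^Gd\pi+o(N).$$

*For $\eta\le1$, the logarithm on the left deviates from its mean by $\eta N$ with probability at most $2e^{-c\eta^2N}$.*

*Proof.* Replace the $Y_\mu$ one at a time by Gaussian functions with the same covariance. Let $\langle\cdot\rangle$ be the Gibbs average without the term being replaced. That term contributes

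$$\ln\langle e^Y\rangle=\langle Y\rangle+\tfrac12\big(\langle Y^2\rangle-\langle Y\rangle^2\big)+O\big(\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle\big).$$

The expectations of the first two orders depend only on the covariance. The remainder has expectation $O(\epsilon_N/\alpha)$ for $Y$, and $O(\alpha^{-3/2})$ for its Gaussian version. The total error is $o(N)$. Gaussian interpolation then leads to $G$.

For concentration, note that $|\ln\langle e^Y\rangle|\le C\langle|Y|\rangle$. The Doob martingale of the logarithm thus has bounded increments with conditional variances $O(1/\alpha)$. Freedman's inequality applies. ∎

*Proof of Theorem 1 and of the first part of Theorem 2.* Fix $b\in(0,\infty]$, $K>r$, and deterministic sets $\Omega_a'\subset\Omega_a$. Discard empty sets, and null sets if $b<\infty$. We claim that, in probability,

$$\max_a\Big|f_b(\mathcal E,\Omega'_a)-f_b\big(\mathcal E_0+R(a,|\cdot|),\ \Omega_a'-a\big)\Big|\to0.\tag{19}$$

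For $b<\infty$, apply Lemma 5 with

$$Y=-\frac{bN}U(\ell-\mathbb E\ell),\qquad G(u)=b\sqrt N\,B(u-a),$$

and absorb the mean energy into $\pi$. Its hypotheses hold by (16) and because $N/U\to0$. Exponential concentration allows a union bound over the $e^{o(N)}$ labels.

For $b=\infty$, apply the same argument at a finite $b'$ to the counting measure on an $s$-net of $\Omega_a'$. The resulting free energy is within $\ln(3K/s)/b'$ of the minimum over the net. By (11), (14) and (16), the minima over the nets approximate those over the sets as $s\to0$, simultaneously for all $a$. Take $N,\alpha\to\infty$, then $b'\to\infty$, then $s\to0$. This proves (19).

The free energy of a union of $e^{o(N)}$ sets is the least of their free energies, up to $o(1)$. We use Lemma 2 with radius $2K$ for lower bounds, together with $R\ge0$. We use it on the piece $\Omega_0$ for the upper bound. This gives

$$f_b(\mathcal E,\{|u|\le K\})\to f_* .$$

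Given $\eta>0$, the pieces with $|a|\ge\eta$ have free energy at least $f_*+c(\eta)-o(1)$, because of $R$. On the other pieces, $|\Psi_N(u)-\bar\Psi_N|\ge2\eta$ implies $|\Psi_N(u-a)-\bar\Psi_N|\ge\eta$. By Lemma 2(b), these points also have free energy above $f_*$ by a fixed amount.

For $b=\infty$, (15) confines all approximate minimizers to the ball, with probability arbitrarily close to one if $K$ is large. They therefore satisfy (4) and have labels $a\to0$. The choice $\Psi_N(u)=|u|$ gives the first limit in (3), and (16) gives the second. The third follows from $f_*=A(1)-E_*=-(1+2\delta)A(1)$.

For Theorem 2 take $b=\sqrt\gamma$. Replacing $\beta U/N$ by its limit $b$ changes the exponent on the ball by $o(N)$. In the coordinate $\theta_J$, the uniform measure on the sphere has density $e^{o(N)}(1+|\theta_J|^2)^{-(N+1)/2}$. On $|u|\le K$ this is constant up to a factor $e^{o(N)}$.

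The ball thus contributes at least $\sigma^Ne^{-CN}$ to the integral of $e^{-\beta(H-H(J_*))}$, with $C$ independent of $K$. By (15), a dyadic shell of radius $t\ge K$ contributes at most $(\sigma t)^N\exp(-cNt^{1+\delta})$. The remaining students obey the same bound with $t=1/\sigma$. For large $K$ these contributions are negligible. The free energy gaps above now show that a Gibbs sample has $a\to0$ and $\Psi_N(u)-\bar\Psi_N\to0$. In particular $|u|\to r$, and (16) gives the generalization error. ∎

Equality of free energies does not by itself identify the overlap. For this we differentiate, following [17], with respect to a perturbation of each example's energy.

*Proof of the overlap law.* Fix $K=r+1$. By the preceding proof there is $\epsilon_N\to0$ such that the Gibbs measure concentrates on

$$\Omega_*=\big\{u:\ \big||u|-r\big|\le\epsilon_N,\ \ ru/|u|\text{ is within }\epsilon_N\text{ of a flat vector}\big\}.$$

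The directions of this set have $\omega$-measure tending to one. Let $\langle\cdot\rangle$ be the Gibbs average conditioned on $\Omega_*$. Let $\pi$ be the prior multiplied by $e^{-\beta M\mathbb E\ell}$ and normalized on $\Omega_*$. By (9) and (18), $\pi$ is uniform up to a factor $e^{o(N)}$.

Take $\chi$ bounded with compact support, and $\varphi$ bounded and Lipschitz. Put

$$k_t(\tau,s)=\tfrac12\big[\operatorname{sign}\tau-\operatorname{sign}(\tau+s)\big]+t\chi(\tau)\varphi(s).$$

Let $Y^t(u)$ be $-\beta\xi\,k_t(h/\sigma,u\cdot S)$ minus its mean. Apply (18) with $a=0$ to linear combinations of two flat vectors. It shows that, under the weight $p(0|S)$, the pair $(u\cdot S,u'\cdot S)$ is asymptotically $(rg,rg')$, uniformly on $\Omega_*$. Here $g,g'$ are standard normal, with correlation equal to the overlap $q$ of $u$ and $u'$. Hence $\sum_\mu Y_\mu^t$ has covariance $NW_t(q)+o(N)$, where

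$$W_t(q)=\gamma\sqrt{\pi/2}\int d\tau\ \mathbb E\,k_t(\tau,rg)\,k_t(\tau,rg')=\gamma rL(q)+tV_1(q)+t^2V_2(q).$$

By Mehler's formula, $W_t$ has nonnegative summable coefficients. The linear term is

$$V_1(q)=\gamma\sqrt{2\pi}\ \mathbb E\big[\varphi(rg)\,\Gamma(rg')\big],\qquad\Gamma(s)=\int_0^{-s}\chi .$$

Lemma 5 and (12) give

$$\Theta_N(t):=\frac1N\mathbb E\ln\int e^{\sum Y_\mu^t}d\pi\to\mathcal P[W_t].$$

The functions $\Theta_N$ are convex, and the minimizer for $W_0=\gamma rL$ is the function $x$ of Theorem 2. By Lemma 1,

$$\Theta_N'(0)\to\frac12\int\big[V_1(1)-V_1(q)\big]\,dx(q).\tag{20}$$

On the other hand $\Theta_N'(0)=\alpha\,\mathbb E\langle\dot Y_1\rangle$, where $\dot Y=\partial_tY^t$. Let $\langle\cdot\rangle_1$ be the Gibbs average without $Y_1=Y_1^0$. Since $|Y_1|,|\dot Y_1|\le C\beta\to0$,

$$\langle\dot Y_1\rangle=\langle\dot Y_1\rangle_1+\langle\dot Y_1Y_1\rangle_1-\langle\dot Y_1\rangle_1\langle Y_1\rangle_1+O\big(\beta\langle Y_1^2\rangle_1\big).$$

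The first term has mean zero, and the remainder has mean $O(\beta/\alpha)$. Also $\alpha\,\mathbb E\dot Y(u)Y^0(u')=\frac12V_1(q)+o(1)$, and the two Gibbs measures differ by a density $1+O(\beta)$. Therefore

$$\Theta_N'(0)=\tfrac12\,\mathbb E\langle V_1(1)-V_1(q)\rangle+o(1).\tag{21}$$

The map $\varphi\mapsto V_1$ is continuous from Gaussian $L^2$ to the supremum norm. So the asymptotic equality of the right sides of (20) and (21) persists when $\varphi(r\,\cdot)$ is the Hermite polynomial of degree $j\ge1$. Choose $\chi$ so that $\Gamma(r\,\cdot)$ is not orthogonal to this polynomial. Then $V_1$ is a nonzero multiple of $q^j$, and $\mathbb E\langle q^j\rangle\to\int q^jdx(q)$. Moments determine a law on $[-1,1]$, which completes the proof. ∎

In conclusion, under (H1)–(H4) a neuron that counts its errors on many noisy examples behaves like a particle in a Brownian potential. Its learning curve is fixed by the Parisi constant $(27/2)^{1/4}$, and its error vector looks Gaussian to every Lipschitz observable. We have proved normality of a single prescribed coefficient only under a symmetry assumption. Removing that assumption, treating dependent inputs and the case $\delta=0$, and finding efficient algorithms that reach the minimum in (3) are left open here.

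---

**References**

[1] E. Gardner and B. Derrida, J. Phys. A **21**, 271 (1988).

[2] G. Györgyi and P. Reimann, Phys. Rev. Lett. **79**, 2746 (1997); arXiv:cond-mat/9708188.

[3] C. F. Manski, J. Econometrics **3**, 205 (1975); **27**, 313 (1985).

[4] G. Györgyi and N. Tishby, in *Neural Networks and Spin Glasses*, edited by W. K. Theumann and R. Köberle (World Scientific, 1990); H. S. Seung, H. Sompolinsky, and N. Tishby, Phys. Rev. A **45**, 6056 (1992).

[5] Y. Kabashima and S. Shinomoto, Neural Comput. **4**, 712 (1992); T. Uezu and Y. Kabashima, J. Phys. A **29**, L55 (1996).

[6] J. Kim and D. Pollard, Ann. Statist. **18**, 191 (1990). For $\delta=1$, the factor $3$ in (3) has a one-dimensional counterpart in expectation: P. Groeneboom, Electron. J. Probab. **16** (2011).

[7] J. Abrevaya and J. Huang, Econometrica **73**, 1175 (2005).

[8] A. B. Tsybakov, Ann. Statist. **32**, 135 (2004); P. Massart and É. Nédélec, *ibid.* **34**, 2326 (2006); D. Mukherjee, M. Banerjee, and Y. Ritov, *ibid.* **49**, 3324 (2021). Statements of the form (4) are familiar for convex estimators; see M. Celentano, A. Montanari, and Y. Wei, *ibid.* **51**, 2194 (2023).

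[9] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026), github.com/openai/math; H.-B. Chen and J.-C. Mourrat, arXiv:2611.20870.

[10] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford, 2013); S. Boucheron, O. Bousquet, and G. Lugosi, ESAIM Probab. Stat. **9**, 323 (2005); D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[11] M. Mézard and G. Parisi, J. Phys. I (France) **1**, 809 (1991); A. Engel, Nucl. Phys. B **410**, 617 (1993); Y. V. Fyodorov and H.-J. Sommers, *ibid.* **764**, 128 (2007).

[12] A. Klimovsky, Electron. Commun. Probab. **17**, no. 17 (2012).

[13] A. Crisanti and H.-J. Sommers, Z. Phys. B **87**, 341 (1992); M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006); W.-K. Chen, Electron. J. Probab. **18**, no. 94 (2013).

[14] Th. M. Nieuwenhuizen, Phys. Rev. Lett. **74**, 4289 (1995); for zero temperature, W.-K. Chen and A. Sen, Commun. Math. Phys. **350**, 129 (2017).

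[15] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).

[16] P. Carmona and Y. Hu, Ann. Inst. H. Poincaré Probab. Statist. **42**, 215 (2006); V. Chernozhukov, D. Chetverikov, and K. Kato, Ann. Statist. **42**, 1564 (2014). A related reduction for random graphs of large degree is due to A. Dembo, A. Montanari, and S. Sen, Ann. Probab. **45**, 1190 (2017).

[17] M. Talagrand, J. Funct. Anal. **231**, 269 (2006).
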